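# A Feedback Approach to Deciding Gaussian Polytope Membership in O(m/log m) Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic program of Jones and Peet for Gaussian probabilities when the direction revealed at each step is chosen by feedback. For every polytope with $m$ facets, membership of a Gaussian vector can then be decided with any fixed error probability in $O(m/\log m)$ steps, whereas directions chosen in advance may need order $m$ steps. We determine the optimal horizon up to a factor $1+o(1)$. We also show that finding the largest of $m$ jointly Gaussian variables with error $\varepsilon$ takes $(1+o(1))\,m\log(1/\varepsilon)/\log(m/\varepsilon)$ linear measurements in the worst case over means and covariances.

## I. Introduction

Whether a Gaussian vector satisfies a system of linear inequalities is the basic question behind chance constraints, probit models and reliability analysis. Jones and Peet [1] express the probability of this event as the value of a Markov decision process (MDP) that reveals one Gaussian coordinate per step. Their MDP has an empty action set. However, any unexplored direction could be revealed next without changing the value, even a direction chosen after looking at the state. In this paper we treat that direction as a control input and ask how soon the outcome can be known.

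For $m$ independent constraints one might expect to need order $m$ steps. We show that $m/\log m$ is the correct order, we find the constant, and we show that independent constraints are asymptotically the hardest case.

Several approaches to reducing the number of relevant directions are known. Genz's method [2] is commonly preceded by a reordering of the variables, and rotations are used in quasi-Monte Carlo integration [3]. These choices are made before any coordinate is seen, and we show that such choices cannot give a horizon $o(m)$. Rabin [4] proved that an error-free decision tree for the orthant needs $m$ tests. De et al. [5] approximate a polytope whose facets lie at bounded distance from the origin by one with boundedly many facets. However, the difficult facets here lie at distance about $\sqrt{2\log m}$.

The closest work is in adaptive sparse recovery. For independent coordinates, the algorithm of Indyk, Price and Woodruff [6] finds the large entries with order $m/\log m$ measurements, up to an iterated logarithmic factor. It does not give the constant, and for a general covariance the decisive coordinate need not be large. Sequential elimination [7], [8] and the lower bounds of [9], [10] concern a different model, with fresh noise in each measurement. To our knowledge no $o(m)$ bound was known for general polytopes.

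Several of our tools are borrowed. Our policy first removes correlations by a potential argument, in the spirit of the conditioning method of [11]. It then runs Wald's sequential test [12] on random sketches, discarding coordinates as in [7], [8]. Our lower bounds average the measurement energy over coordinates, as in [9], [10], and use normal comparison [13], [14].

Section II fixes notation and Section III states the control problem. Section IV constructs the policy. Section V proves matching lower bounds and the main result, Theorem 1. Section VI evaluates the constants and Section VII concludes.

## II. Notation

We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for the operator norm. Logarithms are natural, and
$$\ell=\log m,\qquad K=\ell^8,\qquad z=\sqrt{2\ell}-\ell^{1/4}.$$
Limits are taken as $m\to\infty$, uniformly over polytopes. A probability is *negligible* if it is $O(m^{-C})$ for every $C$.

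The standard normal density and upper tail are $\phi$ and $\bar\Phi$. For $g\sim\mathcal N(0,1)$, the function $\mathbb E[g\mid g>t]=\phi(t)/\bar\Phi(t)$ is increasing, is at most $1+|t|$, and is asymptotic to $t$ as $t\to\infty$. Also $\mathbb E[g-t\mid g>t]$ is decreasing and $\operatorname{Var}(g\mid g>t)\le1$.

For $0<\delta<1$ we define
$$\psi(\delta)=\max_{\lambda\ge0}\,e^{-\lambda}\min\{1,e^{\delta\lambda}-1\}=\begin{cases}\delta(1-\delta)^{(1-\delta)/\delta},&\delta\le1/2,\\ 2^{-1/\delta},&\delta\ge1/2.\end{cases}$$
This is an increasing bijection from $(0,1)$ to $(0,1/2)$, and $\psi(\delta)\sim\delta/e$ as $\delta\to0$.

## III. The Direction of Integration Can Be Treated as a Control Input

Let $Z\sim\mathcal N(0,I_n)$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Let $\mathcal P=\{x:Ax\le b\}$, which may be unbounded, and put $X=AZ-b$. Every Gaussian vector in $\mathbb R^m$ has this form.

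**Definition 1.** A *policy* with horizon $T$ chooses $u_1,\dots,u_T\in\mathbb R^n$ and observes the *measurements* $\xi_t=u_t^TZ$. Each $u_t$ is a measurable function of the earlier measurements and of an independent random seed. The policy is *open loop* if the $u_t$ depend only on the seed. To *read* an index $i$ is to measure $X_i$.

Let $\mathcal F_t$ be generated by the seed and the first $t$ measurements, and let $\Pi_t$ be the orthogonal projection onto the span of $u_1,\dots,u_t$. Since $u_{t+1}$ is fixed given $\mathcal F_t$, induction shows that the law of $Z$ given $\mathcal F_t$ is $\mathcal N(\Pi_tZ,I-\Pi_t)$.

When $T\le n$ we may take the $u_t$ orthonormal without losing information. The $\xi_t$ are then independent standard normal variables, and $x_t=A\Pi_tZ$ satisfies
$$x_{t+1}=x_t+Au_{t+1}\xi_{t+1},\qquad \Pi_{t+1}=\Pi_t+u_{t+1}u_{t+1}^T .$$
The process of [1] is the case $u_t=e_t$. Under every policy the cost to go $J_t=\mathbb P(Z\in\mathcal P\mid\mathcal F_t)$ has mean $\mathbb P(Z\in\mathcal P)$. The best guess of membership at time $T$ is wrong with probability $\mathbb E\min\{J_T,1-J_T\}$.

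**Definition 2.** $T_{\rm mem}(m,\varepsilon)$ is the least $T$ such that, for all $n,A,b$, some policy with horizon $T$ decides whether $Z\in\mathcal P$ with error probability at most $\varepsilon$. We define $T_{\max}(m,\varepsilon)$ in the same way for the task of naming an index that attains $\max_iX_i$.

Both horizons are at most $m$. Reading the named index shows that $T_{\rm mem}\le T_{\max}+1$.

## IV. Constructing the Policy

The policy has two stages, decorrelation and screening. After the first stage, a maximizing index either belongs to a short known list or lies more than $z$ standard deviations above its conditional mean. The second stage searches for indices of the latter kind.

### A. Decorrelation

**Proposition 1.** There is a policy with horizon $O(m/\ell^4)$ which, except with negligible probability, stops at a history with the following properties. Here $\theta$ is the largest value read so far, and $H,M$ are known disjoint sets of indices.

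1. $|H|\le K$.
2. The conditional probability that $X_i>\theta$ for some $i\notin H\cup M$ is negligible.
3. Conditionally, $X_i=\mu_i+\sigma_iY_i$ for $i\in M$, where $\sigma_i>0$ and $Y$ is centered Gaussian with unit variances and covariance of norm at most $K$.

*Proof.* Begin by reading index 1. At each later time let $q_i=\mathbb P(X_i>\theta\mid\mathcal F_t)$, and set
$$H=\{i:q_i>3/4\},\qquad M=\{i:e^{-\ell^2}\le q_i\le3/4\}.$$
Property 2 always holds, and indices in $M$ have positive conditional variance. We continue until properties 1 and 3 hold.

Let $p=\ell^{-2}$ and $\Psi=\sum_iq_i^p\in[0,m]$. Below, probabilities are conditional on the current history, and primes denote values after one step. Since $\theta'\ge\theta$, we have $\mathbb Eq_i'=\mathbb P(X_i>\theta')\le q_i$. Concavity of $q\mapsto q^p$, whose slope on $(0,1]$ is at least $p$, gives
$$q_i^p-\mathbb E(q_i')^p\ge p\,(q_i-\mathbb Eq_i')\ge0. \tag{1}$$

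Suppose first that $|H|>K$. Averaging over $j\in H$ gives an index with $\sum_{i\in H}\mathbb P(X_i>X_j)\le|H|/2$. Read it. Then $\sum_{i\in H}\mathbb Eq_i'\le|H|/2$, so by (1) the expected decrease of $\Psi$ is at least $pK/4$.

Suppose next that $|H|\le K$ but property 3 fails. The normalized first principal component $\xi$ of $Y$ is standard normal, and its correlations $c_i$ with the $Y_i$ satisfy $\sum_{i\in M}c_i^2>K$. Measure $\xi$, leaving $\theta$ unchanged.

Fix $i\in M$. The ratio $\Lambda=q_i'/q_i$ is the density of the law of $\xi$ given $X_i>\theta$, relative to $\mathcal N(0,1)$. That law has variance at most 1. Its mean $a$ satisfies $|a|\ge0.4|c_i|$, because $q_i\le3/4$. By the Cauchy–Schwarz inequality,
$$a^2=\big(\mathbb E[(\Lambda-1)(\xi-a/2)]\big)^2\le\mathbb E(\sqrt\Lambda-1)^2\cdot2\,\mathbb E[(\Lambda+1)(\xi-a/2)^2]\le(4+a^2)\,\mathbb E(\sqrt\Lambda-1)^2 .$$
Hence $2-2\mathbb E\sqrt\Lambda\ge c_i^2/26$. Since $\Lambda^p\le1+2p(\sqrt\Lambda-1)$ and $q_i^p\ge1/e$, we obtain
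$$q_i^p-\mathbb E(q_i')^p\ge pc_i^2/71. \tag{2}$$

Thus every step lowers $\Psi$ by at least $pK/71$ in expectation. From any history, the expected number of remaining steps is therefore at most $71m/\ell^6$. Each block of $\lceil142m/\ell^6\rceil$ steps ends the procedure with conditional probability at least $1/2$, and we allow $\lceil\ell^2\rceil$ blocks. ∎

**Definition 3.** A vector $y\in\mathbb R^m$ is *regular* if $|y|\le\sqrt m+m^{1/4}$, $\max_j|y_j|\le\ell$, and at most $m/\ell^{10}$ entries have $|y_j|>\ell^{1/4}$.

**Lemma 1.** Condition on a history as in Proposition 1, and put $Y_i=0$ for $i\notin M$. Let $U$ consist of the $\lceil m/\ell^2\rceil$ indices of $M$ with the largest values of $\mu_i+\sigma_iz$, or of all of $M$ if it is smaller. Except with negligible probability, $Y$ is regular and
$$\max_{j\in U}X_j>\mu_i+\sigma_iz\qquad\text{for all } i\in M\setminus U. \tag{3}$$

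*Proof.* The bound on $\max_j|Y_j|$ follows from a union bound. The quantities $|Y|$ and $\big(\sum_j(|Y_j|-\ell^{1/4}/2)_+^2\big)^{1/2}$ are $\sqrt K$-Lipschitz functions of a standard Gaussian vector. Their means are at most $\sqrt m$ and $\sqrt m\,e^{-\sqrt\ell/16}$. By Gaussian concentration, each exceeds its mean by $m^{1/4}$ with negligible probability. This gives regularity.

Let $\rho$ be the covariance of $Y$, and call $i,j$ *neighbors* if $|\rho_{ij}|>1/\ell$. Since $\sum_j\rho_{ij}^2\le K$, each index has at most $\ell^{10}$ neighbors. If $U\ne M$, then $U$ contains $m'\ge m/\ell^{12}$ indices, no two of which are neighbors. With $g_0,g_1,\dots$ independent standard normal, Slepian's inequality gives
$$\mathbb P\Big(\max_{j\in U}Y_j\le z\Big)\le\mathbb P\Big(\ell^{-1/2}g_0+\sqrt{1-1/\ell}\,\max_{1\le j\le m'}g_j\le z\Big).$$
The event on the right requires $g_0<-\ell^{3/4}/3$ or $\max_{j\ge1}g_j\le\sqrt{2\ell}-\ell^{1/4}/2$. Both have negligible probability. Finally, any $j\in U$ with $Y_j>z$ gives (3). ∎

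### B. Screening

In the next proposition the vector is fixed, and probabilities refer only to the seed.

**Proposition 2.** Fix $\eta\in(0,1)$ and $C>0$, and let $\eta\le L\le C\ell$. For large $m$ there is a randomized procedure that takes at most $(1+\eta)mL/(\ell+L)$ linear measurements of $y\in\mathbb R^m$ and returns a set $S$ whose entries it has read. For every regular $y$ and every nonempty $V\subseteq\{i:y_i>z\}$,
$$\mathbb P(V\cap S=\emptyset)\le e^{-L}+\text{negligible}.$$
If $L\le\ell^{3/4}$, then $e^{-L}$ may be replaced by $e^{-L|V|}$.

*Proof.* The procedure returns $S=\emptyset$ if it is about to exceed its budget. We will see that this has negligible probability.

*Case 1: $L\le\ell^{3/4}$.* Put $h=1/\ell$ and $R=\lceil\ell^5\rceil$. Append a known entry $y_0=m^{1/4}$, which always remains active. All other indices start active with score zero. Perform $R$ rounds of the following steps, where $S$ is the current active set.

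1. Take $\lceil\sqrt m\rceil$ measurements of $y_S$ with independent standard normal coefficients. Let $\nu$ be their mean square multiplied by $1+1/(2\ell)$.
2. Put $d=\lceil(h\sqrt\nu/z+\ell)^2\rceil$. Draw a $d\times|S|$ standard Gaussian matrix $\Gamma$, measure $\Gamma y_S$, and compute $w=\Gamma^T\Gamma y_S/|\Gamma y_S|$.
3. Add $hw_j-h^2/2$ to the score of each active $j\neq0$. Deactivate $j$ if its score is at most $-L$.

After the last round, read the active entries.

Let $\hat y=y_S/|y_S|$. Since $\Gamma\hat y$ and $\Gamma(I-\hat y\hat y^T)$ are independent, $w$ has the conditional law of $\chi\hat y+(I-\hat y\hat y^T)g$. Here $\chi=|\Gamma\hat y|$ and $g$ is an independent standard Gaussian vector. We may therefore construct the process from an array of independent standard normal variables $g_{j,r}$, so that in round $r$
$$w_j=g_{j,r}+\alpha_ry_j,\qquad \alpha_r=(\chi-\hat y^Tg)/|y_S|. \tag{4}$$

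Except with negligible probability, every round has $|y_S|^2\le\nu\le(1+1/\ell)|y_S|^2$ and $|\chi-\hat y^Tg-\sqrt d|\le\ell$. We work on this event. As $|y_S|\ge m^{1/4}$, it gives
$$h/z\le\alpha_r\le2h/z,\qquad d\le(1+o(1))\,h^2|y_S|^2/z^2 .$$

If $y_i>z$, each increment of the score of $i$ is at least $hg_{i,r}+h^2/2$. The process $\exp\big(-\sum_r(hg_{i,r}+h^2/2)\big)$ is a positive martingale with mean 1, so it reaches $e^L$ with probability at most $e^{-L}$. These martingales are independent for different $i$. This yields the bound $e^{-L|V|}$.

It remains to count measurements. Call $j\ge1$ *light* if $|y_j|\le\ell^{1/4}$. A light index is deactivated no later than the first time $\tau_j$ at which the random walk with increments
$$hg_{j,r}-h^2\big(1/2-2\ell^{1/4}/z\big)$$
is at most $-L$. The $\tau_j$ are independent and identically distributed. The mean overshoot is at most $2h$, because the mean excess of a normal variable over a level decreases with the level. Wald's identity gives $\mathbb E\tau_j\le(2+o(1))L/h^2$.

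By regularity and Hoeffding's inequality, except with negligible probability,
$$\sum_{\text{rounds}}|y_S|^2\le\sum_{j\text{ light}}y_j^2\min\{\tau_j,R\}+R\,(m\ell^{-8}+\sqrt m)\le(2+o(1))\,mL/h^2 .$$
The rounds thus use at most $(1+o(1))mL/\ell$ measurements. By the same inequality, at most $m\,\mathbb E\tau_1/R+m^{2/3}+m/\ell^{10}=O(m/\ell^2)$ indices survive. Since $L=o(\ell)$, the total is within the budget.

*Case 2: $L>\ell^{3/4}$.* If the budget is at least $m$, read every entry. Otherwise let $d=\lceil(1+\eta/2)mL/(\ell+L)\rceil$ and $s=d/m$. Then $s$ is bounded away from 1, and $s/(1-s)\ge(1+\eta/2)L/\ell$. Measure $\Pi y$ for a uniformly random projection $\Pi$ of rank $d$, and read
$$S=\{j:(\Pi y)_j>4\sqrt s\,\ell^{1/4}\}.$$

The variable $B=|\Pi y|^2/|y|^2$ has law $\mathrm{Beta}(d/2,(m-d)/2)$. The vector $\Pi y-By$ has length $\sqrt{B(1-B)}\,|y|$ and a uniform direction in $y^\perp$. Generate this direction by projecting a standard Gaussian vector $g$ onto $y^\perp$ and normalizing. Except with negligible probability, we get
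$$\Pi y=\alpha y+\beta g,\qquad\alpha=(1+o(1))s,\qquad0\le\beta\le(1+o(1))\sqrt{s(1-s)}.$$

Every $j\in S$ then has $y_j>\ell^{1/4}$ or $g_j>\ell^{1/4}$. So $|S|\le2m/\ell^{10}$ except with negligible probability, which is within the budget. Since $\ell^{1/4}=o(z\sqrt s)$, an index with $y_i>z$ is missed only if $g_i\le-(1-o(1))z\sqrt{s/(1-s)}$. This has probability at most $\exp\big(-(1-o(1))\ell s/(1-s)\big)\le e^{-L}$. ∎

### C. Error Bounds

**Proposition 3.** Let $\eta,C,L$ be as in Proposition 2. For large $m$ and all $A,b$, there is a policy with horizon at most $(1+2\eta)mL/(\ell+L)$ that finds a maximizing index with error $e^{-L}+\text{negligible}$ at most. If $L$ is fixed, it decides membership with error at most $\psi(e^{-L})+o(1)$.

*Proof.* Run the policy of Proposition 1 and condition on its history. Apply Proposition 2 to $y=Y$ with a fresh seed. This is possible because $Y$ is a known affine function of $Z$. Finally read $H\cup U$. The steps outside screening number $O(m/\ell^2)$. We disregard the negligible events in Proposition 1 and Lemma 1.

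Name the index with the largest value read. By property 2 and (3), either the maximum equals $\theta$, or it is attained in $H\cup U$, or it is attained at some $i\in M$ with $Y_i>z$. In the last case apply Proposition 2 given $Z$, with $V=\{i\}$.

For membership, put $\delta=e^{-L}$ and
$$M'=\{i\in M:-\mu_i/\sigma_i\ge z\},\qquad V=\{i\in M':X_i>0\},\qquad N=|V|.$$
Consider the rule that answers "outside" exactly when a positive value has been read. If some index of $M\setminus U$ is not in $M'$, then (3) shows that a positive value is read, and the rule is correct. Otherwise the rule errs only if $N\ge1$ and $V\cap S=\emptyset$. Its error is therefore at most $\mathbb E[\delta^N;N\ge1]+o(1)$.

The rule that always answers "outside" has error at most $\mathbb P(N=0)$. By Lemma 3 in the Appendix, the better of the two rules has error at most $\psi(\delta)+o(1)$. ∎

## V. The Optimal Horizon

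For the lower bounds we take $A=I_m$ and give all entries of $b$ the value $b_\lambda$, defined by $m\bar\Phi(b_\lambda)=\lambda$ for a fixed $\lambda>0$. Then $b_\lambda^2=2\ell+O(\log\ell)$ and $\mathbb EJ_T\to e^{-\lambda}$.

Write $\Pi=\Pi_T$, $x=\Pi Z$ and $s_i=\Pi_{ii}$. Subscripts on $x$ now denote coordinates. Given $\mathcal F_T$ we have $Z_i\sim\mathcal N(x_i,1-s_i)$. Moreover,
$$\sum_is_i=T,\qquad|x|^2\sim\chi^2_T,\qquad\mathbb E\Big(\sum_ix_i\Big)^2\le m, \tag{5}$$
the last because $\sum_i x_i=\mathbb E[\sum_i Z_i\mid\mathcal F_T]$. If $J_T\le e^{-\delta\lambda}+o(1)$ with probability tending to 1, then the membership error is at least
$$\mathbb E\min\{J_T,1-J_T\}\ge e^{-\lambda}\min\{1,e^{\delta\lambda}-1\}-o(1). \tag{6}$$

### A. Open Loop Policies

**Proposition 4.** Fix $\delta\in(0,1)$. For a suitable $\lambda$, every open loop policy with $T\le(1-\delta)m$ has membership error at least $\psi(\delta)-o(1)$.

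*Proof.* Condition on the seed, so that $\Pi$ is fixed. For $0<\eta<\delta$, the set $D=\{i:s_i\le1-\eta\}$ has at least $(\delta-\eta)m$ elements. Let $J'=\mathbb P(\max_DZ_i\le b_\lambda\mid\mathcal F_T)\ge J_T$.

Two conditionally independent copies of $Z$ have cross-covariance $\Pi$, and $|\Pi_{ij}|\le1-\eta$ on $D\times D$. Comparing them with independent copies by Lemma 2 gives
$$\operatorname{Var}J'\le C_\eta\sum_{i,j\in D}|\Pi_{ij}|\exp\Big(-\frac{b_\lambda^2}{1+|\Pi_{ij}|}\Big).$$
Rows of $\Pi$ have norm at most 1. The terms with $|\Pi_{ij}|\le1/10$ therefore contribute at most $m^{3/2-2/1.1+o(1)}$. There are at most $100m$ other terms, each at most $m^{-2/(2-\eta)+o(1)}$. Thus $\operatorname{Var}J'\to0$, while $\mathbb EJ'\le e^{-(\delta-\eta)\lambda}$. Apply (6) with the $\lambda$ that attains $\psi(\delta)$, and let $\eta\to0$. ∎

### B. Feedback Policies

**Proposition 5.** Fix $L>0$ and put $\delta=e^{-L}$. Every policy with $T\le(L+o(1))m/\ell$ fails to find the largest coordinate of $Z$ with probability at least $\delta-o(1)$. For a suitable $\lambda$, every such policy has membership error at least $\psi(\delta)-o(1)$.

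*Proof.* We find a set of coordinates that the policy has barely explored and that carries a fraction $\delta$ of the extreme values.

By (5), with probability tending to 1 we have $|x|^2\le2mL/\ell$ and $|\sum_ix_i|\le m^{2/3}$. Fix such a history. The set
$$D_0=\{i:\ s_i\le(\log\ell)/\ell,\ \ |x_i|\le(\log\ell)/\sqrt\ell\}$$
omits only $o(m)$ indices. Let $\rho_{ij}$ be the conditional correlations, leaving out the coordinates with $s_j=1$, which are known. Since $I-\Pi$ is a projection,
$$\sum_{i\in D_0}\rho_{ij}^2\le2\quad\text{for every }j. \tag{7}$$
Distinct $i,j\in D_0$ have $\rho_{ij}=o(1)$. Remove from $D_0$ every $i$ with $|\rho_{ij}|>1/10$ for some $j\ne i$. By (7) this removes at most $200(m-|D_0|)=o(m)$ indices. Call the remaining set $D_1$.

Put $\omega_i=\exp(\sqrt{2\ell}\,x_i-\ell s_i)$. The normal tail asymptotics give, for fixed $\lambda$ and uniformly over $i\in D_1$,
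$$\mathbb P(Z_i>b_\lambda\mid\mathcal F_T)=(1+o(1))\,\omega_i\lambda/m .$$
By Cauchy–Schwarz, $|\sum_{i\notin D_1}x_i|=o(m/\sqrt\ell)$. Jensen's inequality and (5) now give $\sum_{D_1}\omega_i\ge(\delta-o(1))m$. Each $\omega_i$ with $i\in D_1$ is at most $\ell^2$. So we can choose $D\subseteq D_1$, independently of $\lambda$, with $\sum_D\omega_i=(\delta+o(1))m$.

We claim that for fixed $\lambda,\lambda'>0$, with probability tending to 1,
$$\mathbb P\Big(\max_DZ_i\le b_\lambda,\ \max_{D^c}Z_j\le b_{\lambda'}\,\Big|\,\mathcal F_T\Big)=e^{-\delta\lambda}\,\mathbb P\Big(\max_{D^c}Z_j\le b_{\lambda'}\,\Big|\,\mathcal F_T\Big)+o(1). \tag{8}$$

Let $z_j$ be the threshold for $Z_j$ in this event, standardized by the conditional mean and variance. By Markov's inequality we may assume $\sum_j\bar\Phi(z_j)\le\ell$. Equation (8) would hold if $\rho_{ij}$ were zero for all $i\in D$ and $j\ne i$. By Lemma 2, making this change costs at most
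$$\sum_{i\in D,\ j\ne i}|\rho_{ij}|\,\phi(z_j)\sup_{|r|\le1/10}e^{-(z_i-rz_j)^2/2}.$$
Terms with $|z_j|>3\sqrt\ell$ contribute at most $m^{2-9/2}$. In the other terms $z_i-rz_j\ge1.1\sqrt\ell$ and $\phi(z_j)\le4\sqrt\ell\,\bar\Phi(z_j)$. By (7) they contribute at most $\sqrt{2m}\cdot4\ell^{3/2}m^{-0.6}=o(1)$. This proves (8).

Taking $\lambda'=\lambda$ gives $J_T\le e^{-\delta\lambda}+o(1)$, and (6) proves the membership bound.

For maximization, spend one more step reading the named index, which then lies outside $D$. Put $\zeta_1=m\bar\Phi(\max_DZ_i)$ and $\zeta_2=m\bar\Phi(\max_{D^c}Z_j)$. Taking expectations in (8) gives
$$\mathbb P(\zeta_1\ge\lambda,\ \zeta_2\ge\lambda')=e^{-\delta\lambda}\,\mathbb P(\zeta_2\ge\lambda')+o(1).$$
For $\lambda=\lambda'$ the left side tends to $e^{-\lambda}$. Hence $\zeta_1,\zeta_2$ converge jointly to independent exponential variables with rates $\delta$ and $1-\delta$. The maximum therefore lies in $D$ with probability tending to $\delta$. ∎

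**Proposition 6.** Fix $C>0$. If $L=\log(1/\varepsilon)\to\infty$ and $L\le C\ell$, then $T_{\rm mem}(m,\varepsilon)\ge(1-o(1))mL/(\ell+L)$.

*Proof.* Fix $\eta\in(0,1)$, take $\lambda=1$, and put $s=(1-\eta)L/(\ell+L)$. Suppose a policy with $T\le(1-\eta)sm$ has error at most $\varepsilon$.

At least $\eta m$ indices have $s_i\le s$. With probability tending to 1 we have $|x|^2\le sm$, and then at least $\eta m/2$ of these indices also have $x_i^2\le2s/\eta$. Their standardized thresholds are at most $b'=(b_1+\sqrt{2s/\eta})/\sqrt{1-s}$. Since $s/(1-s)\le(1-\eta)L/\ell$,
$$b'=O(b_1),\qquad(b')^2-b_1^2\le2(1-\eta)L+O(\sqrt L).$$
Let $N$ count the coordinates exceeding $b_1$. It follows that, with probability tending to 1,
$$\mathbb E[N\mid\mathcal F_T]\ge\tfrac12\eta m\,\bar\Phi(b')\ge\varepsilon^{1-\eta/2}.$$

The event $G$ that the policy answers "inside" has probability at least $e^{-1}-o(1)$. So $\mathbb E[N;G]\ge\varepsilon^{1-\eta/2}/4$. On the other hand, $\mathbb P(G,N\ge1)\le\varepsilon$ and $\mathbb P(N\ge k)\le1/k!$. Hence
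$$\mathbb E[N;G]\le\sum_{k\ge1}\min\{\varepsilon,1/k!\}=O(\varepsilon L),$$
a contradiction for large $m$. ∎

### C. Matching the Bounds

**Theorem 1.** Fix $\varepsilon_0<1$ and $\varepsilon_1<1/2$. Uniformly for $0<\varepsilon\le\varepsilon_0$,
$$T_{\max}(m,\varepsilon)=(1+o(1))\;m\,\frac{\log(1/\varepsilon)}{\log(m/\varepsilon)}.$$
Uniformly for $0<\varepsilon\le\varepsilon_1$, and with $\delta=\psi^{-1}(\varepsilon)$,
$$T_{\rm mem}(m,\varepsilon)=(1+o(1))\;m\,\frac{\log(1/\delta)}{\log(m/\delta)}.$$

*Proof.* By passing to subsequences, it suffices to treat three kinds of sequences $\varepsilon=\varepsilon(m)$.

Suppose $\varepsilon$ has a positive limit. Let $L_0$ be the limit of $\log(1/\varepsilon)$ for maximization, or of $\log(1/\delta)$ for membership. Apply Proposition 3 with $L=(1+\eta)L_0$ and Proposition 5 with $L=(1-\eta)L_0$, and let $\eta\to0$.

Suppose $\varepsilon\to0$ and $\log(1/\varepsilon)=O(\ell)$. Then $\log(1/\delta)\sim\log(1/\varepsilon)$, so the two formulas agree. Proposition 3 with $L=(1+\eta)\log(1/\varepsilon)$ bounds $T_{\max}$ from above, and Proposition 6 bounds $T_{\rm mem}$ from below. Now use $T_{\rm mem}\le T_{\max}+1$.

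Suppose $\log(1/\varepsilon)/\ell\to\infty$. Both horizons are at most $m$. By monotonicity in $\varepsilon$ and the previous case, they are at least $(1-o(1))mC/(1+C)$ for every $C$. ∎

The saving does not depend on observing real numbers exactly. Recall that a *linear decision tree* sees only the sign of one affine function of $Z$ at each node.

**Corollary 1.** Fix $0<\varepsilon<1/2$ and let $\delta=\psi^{-1}(\varepsilon)$. Membership in any polytope with $m$ facets is decided with error at most $\varepsilon$ by a deterministic linear decision tree of depth
$$(\pi/2+o(1))\,m\log(1/\delta)/\log m .$$
This is asymptotically optimal within a factor $\pi/2$.

*Proof.* The lower bound follows from Theorem 1. For the upper bound we modify both stages.

In Proposition 1, keep $\theta=0$ and take $M=\{i:e^{-\ell^2}\le q_i\le1-e^{-\ell^2}\}$. Use only the principal component steps. In place of $\xi$, observe $(\xi+g)/\sqrt2$, where $g$ is fresh standard normal noise that is not otherwise used. The conditional law of $Z$ stays Gaussian and each $c_i^2$ is halved. Use the potential $\sum_i[q_i^p+(1-q_i)^p]$, applying (2) to the smaller of $q_i$ and $1-q_i$. The stage again takes $O(m/\ell^4)$ steps. If it ends with some $q_i>1-e^{-\ell^2}$, answer "outside". Otherwise properties 1–3 hold with $H=\emptyset$ and $\theta=0$.

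To simulate one such step, locate $\xi\in[-\ell,\ell]$ to within $2^{-\ell^2}$ by $O(\ell^2)$ sign tests, and then add the noise. Given $Z$, this changes the law of the observation by at most $2^{-\ell^2}$ in total variation. The stage uses $O(m/\ell^2)$ tests and adds negligible error.

In Case 1 of Proposition 2, round each measurement in step 1 to an integer in $[-m,m]$, using $O(\ell)$ tests. In step 2 use $w=\Gamma^T\operatorname{sign}(\Gamma y_S)/\sqrt d$. Then (4) holds with $\chi=\|\Gamma\hat y\|_1/\sqrt d$, which is a 1-Lipschitz function of $\Gamma\hat y$ with mean $\sqrt{2d/\pi}$. Multiplying $d$ by $\pi/2$ leaves the rest of that proof unchanged.

The final reads need only the signs of the $X_i$. Fixing the best seed makes the tree deterministic. ∎

## VI. Numerical Values

The table evaluates the leading terms of Proposition 4 and Theorem 1 for membership. These are asymptotic values and not simulation results. The error terms in our proofs decay slowly.

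| $\varepsilon$ | $\delta=\psi^{-1}(\varepsilon)$ | Open loop horizon, at least | Optimal feedback horizon |
|---|---|---|---|
| 0.25 | 0.500 | $0.50\,m$ | $0.69\,m/\log m$ |
| 0.10 | 0.239 | $0.76\,m$ | $1.43\,m/\log m$ |
| 0.01 | 0.0268 | $0.97\,m$ | $3.62\,m/\log m$ |

For $\varepsilon=m^{-\alpha}$, both optimal horizons are $(\alpha/(1+\alpha)+o(1))\,m$. For example, error $1/m$ needs asymptotically half as many measurements as there are constraints.

## VII. Conclusion

We gave the MDP of [1] a control input, the next direction to reveal. This leaves its value unchanged, but at any fixed error it reduces the worst-case horizon from order $m$ to order $m/\log m$. We found the leading constant both for membership and for locating the maximum, and showed that for membership the order is the same with one-bit measurements.

These results count measurements, and do not claim a faster algorithm for evaluating the integral. The maximization policy is explicit, however, and uses only linear algebra, Gaussian sampling and the univariate normal distribution function.

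## VIII. Appendix

The first lemma is the integrated form of Plackett's identity [13]; see also [14, Sec. 4.2].

**Lemma 2.** Let $\rho^0,\rho^1$ be positive definite correlation matrices, and let $Y^t\sim\mathcal N(0,(1-t)\rho^0+t\rho^1)$. Let $I_j$ be a half-line with endpoint $z_j$, and let $f^t_{jk}$ be the density of $(Y^t_j,Y^t_k)$. Then $|\mathbb P(Y^1\in\prod_j I_j)-\mathbb P(Y^0\in\prod_j I_j)|$ is at most
$$\sum_{j<k}|\rho^1_{jk}-\rho^0_{jk}|\,\sup_{0\le t\le1}f^t_{jk}(z_j,z_k)\;\mathbb P\big(Y^t_i\in I_i\ \ \forall i\ne j,k\ \big|\ Y^t_j=z_j,\ Y^t_k=z_k\big).$$

For singular matrices we apply the lemma to $(1-\kappa)\rho+\kappa I$ and let $\kappa\to0$. All the bounds that we derive from it are uniform in $\kappa$.

The next proof uses the standard device of counting one exceedance per cluster [15].

**Lemma 3.** Let $Y$ be a centered Gaussian vector with at most $m$ coordinates, unit variances, and covariance $\rho$ with $\|\rho\|\le K$. Let $z_i\ge z$ and $N=|\{i:Y_i>z_i\}|$. For fixed $\delta\in(0,1)$,
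$$\min\big\{\mathbb P(N=0),\ \mathbb E[\delta^N;N\ge1]\big\}\le\psi(\delta)+o(1).$$

*Proof.* Define neighbors as in Lemma 1, so that each index is its own neighbor. Let $E_i$ be the event that $Y_i>z_i$ and that $Y_j\le z_j$ for all neighbors $j<i$. The number $W$ of events $E_i$ that occur satisfies $W\le N$, and $W=0$ exactly when $N=0$. It therefore suffices to prove the bound for $W$.

Fix $r\ge2$. If $r$ jointly Gaussian standard variables have pairwise correlations of absolute value at most $1/\ell$, their joint density is at most $\exp(-(1-o(1))|y|^2/2)$. Fixing any of the arguments at values at least $z$, and integrating the others over $[z,\infty)$, thus gives at most
$$m^{-r+o(1)}. \tag{9}$$

Call $(i_1,\dots,i_r)$ *separated* if $|\rho_{jk}|\le m^{-1/4}$ whenever $j$ and $k$ are neighbors of entries in different positions. Each index has at most $\ell^{10}$ neighbors, and each row of $\rho$ has at most $K\sqrt m$ entries of absolute value above $m^{-1/4}$. So at most $m^{r-1/2+o(1)}$ tuples are not separated.

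For every tuple, $\prod_a\mathbb P(E_{i_a})\le m^{-r+o(1)}$. For a tuple of distinct indices, $\mathbb P(\bigcap_aE_{i_a})$ is zero if two of them are neighbors, and is bounded by (9) otherwise.

For a separated tuple, use Lemma 2 to remove all correlations between its $r$ neighborhoods. This changes $m^{o(1)}$ entries, each by at most $m^{-1/4}$. In the term for a pair $j,k$, keep only the constraints $Y_{i_a}>z_{i_a}$ from the other $r-2$ neighborhoods, and apply (9). We obtain
$$\Big|\mathbb P\Big(\bigcap_aE_{i_a}\Big)-\prod_a\mathbb P(E_{i_a})\Big|\le m^{-r-1/4+o(1)}.$$
Summing over all tuples gives
$$\mathbb E[W(W-1)\cdots(W-r+1)]=(\mathbb EW)^r+o(1).$$

Pass to a subsequence on which $\mathbb EW\to\lambda\in[0,\infty]$. If $\lambda=\infty$, the case $r=2$ and Chebyshev's inequality give $\mathbb P(W=0)\to0$. Otherwise $W$ converges in law to a Poisson variable with mean $\lambda$. The two quantities in the statement, with $W$ in place of $N$, then tend to $e^{-\lambda}$ and $e^{-\lambda}(e^{\delta\lambda}-1)$. The smaller of these is at most $\psi(\delta)$. ∎
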